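# The Least Favorable Design for Nearest Neighbor Residual Variance Estimation in Dimension Eight

Claude

*Autonomous unpublished manuscript*

**Abstract** Nearest neighbor estimators of the residual variance have bias bounds that hold for every design. We ask which design is the worst, and show that in dimension eight it is asymptotically the $E_8$ lattice. The main step is a sharp geometric inequality: if no ball of a finite family in $\mathbb R^8$ contains the center of another in its interior, then the eighth powers of the radii sum to at most 16 times the volume of the union. The radii are arbitrary, and equal radii give Viazovska's sphere packing theorem. We obtain the exact worst-case constants for the bias and for the moments of $k$-th nearest neighbor distances.

**Keywords** Residual variance estimation · Nearest neighbor · Minkowski arrangement · $E_8$ lattice

## 1 Introduction

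Liitiäinen, Corona and Lendasse [8] estimate the residual variance by multiplying the differences between an output and the outputs at its two nearest neighbors. They bound the bias for arbitrary designs by bounding moments of nearest neighbor distances in terms of packing numbers. A volume argument for Euclidean spaces is given in [10], and the estimator is analyzed further in [9].

The argument in [8] counts the points at each scale separately. In dimension $n$ this costs a factor $n/(n-\alpha)$ for the moment of order $\alpha<n$, and a logarithm for $\alpha=n$. It is natural to ask whether any of this loss is real. Can a design that mixes several scales have a larger mean nearest neighbor distance than the densest packing?

In discrete geometry, a family of balls none of which contains another center in its interior is called a Minkowski arrangement. Fejes Tóth [4] proved that the hexagonal lattice gives the densest one in the plane; see [6] for extensions. Upper bounds in higher dimensions are given in [1], but to our knowledge no dimension above two has been settled. Negative powers of nearest neighbor distances are studied in [5].

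We settle dimension eight. The method is the linear programming bound of Cohn and Elkies [2], in a matrix-valued form like that of [3]. The diagonal entries are rescalings of Viazovska's function [13]. The new ingredient is a family of off-diagonal entries that keeps the bound sharp for all ratios of radii at once.

The problem is stated in Sect. 2. The geometric inequality is derived in Sect. 3 and applied to the estimator in Sect. 4. Section 5 proves the required properties of the auxiliary functions, and Sect. 6 discusses the numerical values used there.

## 2 The Worst-Case Bias

Let $X\subset\mathbb R^8$ be bounded, with volume $|X|>0$ and a boundary of measure zero. The pairs $(X_i,Y_i)_{i=1}^M$ in $X\times\mathbb R$ are independent and have bounded outputs. They share a regression function $m$ with
$$|m(x)-m(x')|\le C_m|x-x'|^\gamma,\qquad 0<\gamma\le1.$$
The laws of the $X_i$ are arbitrary, so fixed designs are included.

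Write $N[i,k]$ for the index of the $k$-th nearest neighbor of $X_i$ and $d_{i,k}$ for its distance, which is infinite if there is no such neighbor. Put $\delta_{M,k,\alpha}=M^{-1}\sum_i d_{i,k}^\alpha$. The residual variance and its estimator are
$$V_M=\frac1M\sum_iE[(Y_i-m(X_i))^2],\qquad \hat V_M=\frac1M\sum_i(Y_i-Y_{N[i,1]})(Y_i-Y_{N[i,2]}).$$
The proof of Theorem 3 in [8] shows that
$$E[\hat V_M]-V_M=\frac1M\sum_iE\big[(m(X_i)-m(X_{N[i,1]}))(m(X_i)-m(X_{N[i,2]}))\big].\tag{1}$$
Our problem is to find the asymptotic value of $\mathcal B_M$, the supremum of the absolute value of (1) over all such models.

## 3 Nearest Neighbors in Dimension Eight

### 3.1 Auxiliary Functions

For $\operatorname{Re}s>0$ put $q=e^{-s}$ and $D=-\frac12\,d/ds$. The Eisenstein series $E_2,E_4,E_6$, the discriminant $\Delta$, and $H_j=\theta_j^4$ are evaluated at $is/\pi$. Define
$$\Psi=\frac{H_4^3(2H_4^2+5H_4H_2+5H_2^2)}{2\Delta},\qquad \Phi=\frac{(E_4-\frac s2DE_4)^2}{\Delta}=\varphi_0-s\varphi_1+s^2\varphi_2,$$
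where the $\varphi_j$ are series in $q^2$ with nonnegative coefficients. Set
$$\begin{aligned}A&=\Psi+\Phi=2q^{-2}+648-240s-5120q+\cdots,\\ B&=\Psi-\Phi=240s-360-5120q-(3240-67680s+14400s^2)q^2-626688q^3+\cdots,\end{aligned}\tag{2}$$
$$P(q)=\Psi(-q)-\Psi(q)+\pi^2\varphi_2=\sum_{k\ge1}P_kq^k=10240q+14400\pi^2q^2+1253376q^3+864000\pi^2q^4+\cdots.$$
All $P_k$ are positive, since the odd part of $P$ equals $256H_2^3\Theta^2+640H_2\Theta$ with $\Theta=\prod_n\big(\frac{1+q^{2n}}{1-q^{2n}}\big)^8$.

We recall from [13] that the coefficients of $q^k$ in $\Psi$ and $\varphi_j$ are $O(e^{2\pi\sqrt{2k}})$, and that
$$A(s)=(s/\pi)^2P(e^{-\pi^2/s}),\qquad B(s)=-(s/\pi)^2P(-e^{-\pi^2/s}).\tag{3}$$
Put
$$W(u)=\int_0^\infty B(s)e^{-us}ds,\qquad R(u)=\frac{u^2W(u)}{240}=\frac1{240}\int_0^\infty B''(s)e^{-us}ds,\qquad S(u)=\frac{\sin(\pi u/2)}{\pi u/2}.$$
Radial functions on $\mathbb R^8$ are written as functions of the squared norm. For $0\le c\le1$, let $F_c$ be the radial Schwartz function with Fourier transform
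$$\hat F_c(u)=S(cu)\,S((1-c)u)\,S(u)\,R(u).\tag{4}$$
Then $F_0=F_1$ is Viazovska's function, and $F_0(0)=1$ by [13].

**Theorem 1** *The following hold for all $0\le c\le1$.*

(i) *$R$ is positive and nonincreasing on $[0,\infty)$, and $R(0)=1$.*

(ii) *$F_c(v)\le0$ for $v\ge2$.*

(iii) *$F_c(v)\le 2/v^2-1/2$ for $0<v\le2$.*

The proof is given in Sect. 5.

### 3.2 The Sharp Moment Bound

**Theorem 2** *Let $x_1,\dots,x_M\in\mathbb R^8$, let $0\le r_i\le d_{i,2}$ be finite, and let $U$ be the union of the open balls with centers $x_i$ and radii $r_i$. Then*
$$\sum_i r_i^4\min(r_i,d_{i,1})^4\le16|U|.$$
*In particular, $\sum_ir_i^8\le16|U|$ for every finite Minkowski arrangement.*

*Proof* Denote the summands by $w_i$, and discard the points with $w_i=0$. Enclose $U$ in a cube of side $L$. For small $h>0$, add the points of $hE_8$ that lie in the cube, outside $U$, and at distance at least $\sqrt2h$ from the boundary of the cube. Give them radius $\sqrt2h$ and weight $16h^8$. Their total weight tends to $16(L^8-|U|)$ as $h\to0$. It therefore suffices to prove $\sum w_i\le16L^8$ for the enlarged configuration.

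Put $t_i=r_i^2/2$. For $t_i\ge t_j$ define
$$G_{ij}(x)=G_{ji}(x)=t_i^{-4}F_{t_j/t_i}(|x|^2/t_i).$$
At a frequency of squared norm $u$,
$$\hat G_{ij}=S(t_iu)S(t_ju)\cdot S((t_i-t_j)u)\cdot\min\{R(t_iu),R(t_ju)\}.$$
Each of the three factors is a positive semidefinite matrix in $(i,j)$. The first has rank at most one, the second comes from a characteristic function, and the third is a minimum of positive numbers. Their entrywise product is thus positive semidefinite, and all its entries equal 1 at $u=0$. Poisson summation gives
$$\sum_{i,j}\sum_{\ell\in L\mathbb Z^8}w_iw_jG_{ij}(x_i-x_j+\ell)\ge L^{-8}\Big(\sum_iw_i\Big)^2.\tag{5}$$

The term with $i=j$ and $\ell=0$ equals $16w_i^2/r_i^8\le16w_i$. By Theorem 1(ii), any other positive term comes from two original points with $r_j\le r_i$ and $|x_i-x_j|<r_i$. Charge this pair to $i$. Since $r_i\le d_{i,2}$, at most one pair is charged to $i$.

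For such a pair put $v=2|x_i-x_j|^2/r_i^2$. Then $w_j\le w_i=r_i^8v^2/4$. By Theorem 1(iii), the pair and the diagonal term of $i$ together contribute at most
$$16w_i\,\frac{v^2}4\,(1+2F_c(v))\le16w_i,\qquad c=t_j/t_i.$$
Hence the left side of (5) is at most $16\sum w_i$. □

Large pieces of $E_8$ with $r_i=\sqrt2$ show that 16 cannot be lowered. In particular, the greatest density of a Minkowski arrangement of balls with bounded radii in $\mathbb R^8$ is $2\pi^4/3$.

**Corollary 1** *For $k\ge1$ and $0<\alpha<8$, the supremum over all designs in $X$ satisfies*
$$\lim_{M\to\infty}M^{\alpha/8}\sup\delta_{M,k,\alpha}=(16k|X|)^{\alpha/8}.$$

*Proof* Fix $\eta>0$, let $X^\eta$ be the $\eta$-neighborhood of $X$, and put $r_i=\min(d_{i,k},\eta)$. Color the points in order of increasing $r_i$, avoiding the colors of earlier points at distance less than $r_i$. There are at most $k-1$ such points, so $k$ colors suffice. Each color class is a Minkowski arrangement, whence $\sum r_i^8\le16k|X^\eta|$.

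A set of diameter $\eta$ contains at most $k$ points with $d_{i,k}>\eta$, so the number of such points is bounded. Jensen's inequality gives
$$\delta_{M,k,\alpha}\le(16k|X^\eta|/M)^{\alpha/8}+O_\eta(1/M).$$
Let $M\to\infty$ and then $\eta\to0$. For the lower bound, take $k$ copies of each point of $hE_8\cap X$, with $h^8\sim k|X|/M$. □

Thus the factor $n/(n-\alpha)$ disappears for $n=8$.

## 4 The Least Favorable Design

**Theorem 3** *In the setting of Sect. 2,*
$$\lim_{M\to\infty}M^{\gamma/4}\mathcal B_M=C_m^2(16|X|)^{\gamma/4}.$$

*Proof* By (1), the absolute bias is at most $C_m^2M^{-1}E\sum_i(d_{i,1}d_{i,2})^\gamma$. Apply Theorem 2 with $r_i=\min(d_{i,2},\eta)$ and argue as in Corollary 1. This gives the upper bound.

For the lower bound, contract $hE_8$ by a factor $1-\eta$ along one root. The new lattice has exactly two shortest vectors $\pm e$, of length $d=\sqrt2h(1-\eta)$. Take $M$ of its points in $X$, choosing $h$ so that only $o(M)$ are left out.

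Choose a homomorphism $\psi$ from the lattice to $\{\pm1\}$ with $\psi(e)=-1$. The function $m=C_md^\gamma\psi/2$ satisfies the Hölder condition on the design, and McShane's theorem extends it to $X$. Every product in (1) is nonnegative, and all but $o(M)$ of them equal $C_m^2d^{2\gamma}$. Since $d^8\sim16(1-\eta)^7|X|/M$, letting $\eta\to0$ completes the proof. □

*Example 1* For Lipschitz $m$, the worst-case bias is asymptotic to $2C_m^2(|X|/M)^{1/4}$. Even with the optimal packing constant $16|X|$ from [13], Corollary 1 of [8] gives $3.17$ in place of $2$.

## 5 Properties of the Auxiliary Functions

We now prove Theorem 1. By symmetry and continuity we may assume $0<c\le1/2$. Throughout, $p=c(1-c)$, and $\sigma_j$ denotes a divisor sum.

### 5.1 Monotonicity

Lee's identities [7, (56)–(57)] state that the operator
$$D^2+\tfrac16E_2D+\tfrac16(DE_2)-\tfrac56E_4$$
maps the odd part of $P$ to $-320H_2$ and maps $\varphi_2$ to $-200DE_2$. This operator is modular from weight $-2$ to weight 2. By (3), $\beta=B/s$ therefore satisfies
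$$\tfrac14\beta''+\Big(\frac1{2s}-\frac{E_2}{12}\Big)\beta'=Q\beta-g,$$
where
$$Q=\frac56+\frac1{12s}+\sum_{n\ge1}\Big(200\sigma_3(n)+\Big(4n-\frac2s\Big)\sigma_1(n)\Big)q^{2n},\qquad g=\frac{320H_4-600}s+200(E_2-sDE_2).$$
For $s\ge1$, $Q$ is positive and decreasing.

We also have $g=\pi^2s^{-3}(320H_2-200\pi^2DE_2)(\pi^2/s)$. This is a positive combination of the functions $s^{-3}e^{-k\pi^2/s}$, $k\geq1$, so it increases for $s\le\pi^2/3$. For $s\ge\pi^2/3$, since $H_4$ increases to 1,
$$s^2g'\ge280-4800s^2\sum_n n\sigma_1(n)(2ns-3)q^{2n}>0.$$
Here the subtracted expression is decreasing and starts below 266. Hence $g/Q$ increases on $[1,\infty)$. Both $g/Q$ and $\beta$ tend to 240.

On $(0,1]$ the first term of (3) dominates, and $\beta'>0$. Suppose that $\beta'<0$ on a maximal interval $(s_1,s_2)$. The differential equation gives $\beta\le g/Q$ at $s_1$, and the gap then increases. If $s_2$ is finite, this forces $\beta''(s_2)<0$, which is impossible. If $s_2=\infty$, it contradicts the common limit.

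Thus $\beta$ increases from 0 to 240. Part (i) follows from $240R(u)=\int_0^\infty\beta(x/u)xe^{-x}dx$.

### 5.2 A Series Representation

With $K_\nu$ the modified Bessel function, put $z_k=2\pi\sqrt{kv}$, $\lambda_k=z_k-\frac12$, and
$$a_k(v)=P_k\int_0^\infty(w/\pi)^2e^{-k\pi^2/w-vw}dw=2\pi P_k(k/v)^{3/2}K_3(z_k).$$
Since $\sqrt ze^zK_3(z)$ decreases, for $v'\ge v$ we have
$$\frac{a_k(v')}{a_k(v)}\le\Big(\frac v{v'}\Big)^{7/4}e^{-2\pi\sqrt k(\sqrt{v'}-\sqrt v)}\le\Big(\frac v{v'}\Big)^{7/4+\pi\sqrt v}.\tag{6}$$
The last exponent exceeds 8 when $v\ge4$. The same monotonicity, the Bessel recurrences, and $K_2^2\le K_1K_3$ give
$$z-\tfrac12\le\mu(z):=2+zK_2(z)/K_3(z)\le\sqrt{z^2+4}.\tag{7}$$

For even $k$, let $\rho_k$ be the coefficient of $q^k$ in $\varphi_1$ divided by that in $\varphi_2$, and put $\eta_k=\mu(z_k)-k\rho_k$. With $\theta=\pi kc$, define
$$T_k=\begin{cases}\dfrac{\sin\theta}{\pi k},&k\text{ odd},\\[2mm](1-2c)\dfrac{\sin\theta}{\pi k}+\eta_k\dfrac{1-\cos\theta}{\pi^2k^2},&k\text{ even},\end{cases}\qquad \omega_k(\xi)=\xi\,\frac{K_3(z_k\xi)}{K_3(z_k)}\,e^{i\pi(k+(v-k)\xi)}.$$
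We have $\omega_k'/\omega_k=-\mu(z_k\xi)/\xi+i\pi(v-k)$. Hence (7) yields, for $\xi\ge1$,
$$|\omega_k(\xi)|\le e^{-\lambda_k(\xi-1)},\qquad|\omega_k'|\le Z_k|\omega_k|,\qquad Z_k=\sqrt{\pi^2(v+k)^2+4}.\tag{8}$$

**Lemma 1** *For $v>2$,*
$$-240F_c(v)=\frac2{\pi^2p}\sum_{k\ge1}a_k(v)e_k,\qquad e_k=T_k-\operatorname{Re}\int_0^c\Big[\omega_k\Big(\frac1{1-\tau}\Big)-\omega_k\Big(\frac1\tau\Big)\Big]d\tau.$$

*Proof* Expanding the product of sines in (4) gives
$$240\hat F_c(u)=\frac{2W(u)}{\pi^2p}\int_0^c[\cos\pi\tau u-\cos\pi(1-\tau)u]\,d\tau.$$
The transform of $e^{-zu}$ is $(\pi/z)^4e^{-\pi^2v/z}$. Substituting $w=\pi^2/(s+i\pi\tau)$, we find that the transform of $W(u)\cos\pi\tau u$ is
$$\operatorname{Re}\int_0^{-i\pi/\tau}B(\pi^2/w-i\pi\tau)(w/\pi)^2e^{-vw}dw,$$
taken along a semicircle in the right half-plane.

Replace the semicircle by the two horizontal half-lines from its endpoints. Near the endpoints this is justified by (2) and (3). At infinity, the coefficient bound shows that the factor $B$ is at most $e^{(2+o(1))\operatorname{Re}w}$ in modulus. The same bound permits termwise integration.

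On the line $w=x-i\pi/\tau$, (3) gives
$$B(\pi^2/w-i\pi\tau)(w/\pi)^2=(\tau x/\pi)^2P\big(-e^{-i\pi/\tau}e^{-\pi^2/(\tau^2x)}\big).$$
This line therefore contributes $-\sum_ka_k\operatorname{Re}\omega_k(1/\tau)$.

On the real line put $s=\pi^2/w$ and $z=s+i\pi\tau$. The values of $\operatorname{Re}B$ for the parameters $1-\tau$ and $\tau$ differ by the real part of
$$B(z-i\pi)-B(z)=\sum_{k\text{ odd}}P_ke^{-kz}+\sum_{k\text{ even}}P_k\Big(1-2\tau+\frac i\pi(2s-\rho_k)\Big)e^{-kz}.$$
Under the weight defining $a_k$, the mean of $2ks$ is $\mu(z_k)-2$. Integration in $w$ and then in $\tau$ gives $\sum a_kT_k$. □

**Lemma 2** *If $v\ge5/2$ and $k$ is even, then $\eta_k\ge4$.*

*Proof* Put $k=2n$ and $x=4\pi\sqrt n$. By (7), it suffices to show $k\rho_k\le1.118x-4.5$. This holds for $\rho_2=47/10$ and $\rho_4=109/30$.

For the remaining $k$ we use the Rademacher expansions [11,12]. The forms $\varphi_0$, $E_4E_6/\Delta$ and $j$ have weights $\kappa=-4,-2,0$, and their coefficients of $q^{2n}$ are
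$$2\pi i^\kappa n^{(\kappa-1)/2}\sum_{l\ge1}l^{-1}C_lI_{1-\kappa}(x/l).$$
The $C_l$ are Kloosterman sums, with $C_1=1$ and $|C_l|\le\sigma_0(l)\sqrt l$ by Weil's bound. Ramanujan's identities give
$$\varphi_1=-D\varphi_0-E_4E_6/\Delta,\qquad3\varphi_2=D^2\varphi_0+3D(E_4E_6/\Delta)+2j-1488.$$
The Bessel recurrences now yield
$$k\rho_k=x\,\frac{\sum_lC_lI_4(x/l)}{\sum_llC_lI_3(x/l)}.$$
For $n\ge3$, $l\ge2$ and $\nu=3,4$,
$$I_\nu(x/l)\le(2/l)^\nu I_\nu(x/2)\le3\cdot10^{-5}(2/l)^\nu I_\nu(x).$$
Using the standard bound $I_4/I_3\le x/(x+3)$, we obtain $k\rho_k\le1.002x^2/(x+3)$. This suffices because $x>21.7$. □

### 5.3 Numerical Constants

Write $\Sigma=\sum a_k$ and $\Sigma^*=\sum ka_k$. Both are finite for $v>2$. The first terms are:

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $a_k(5/2)$ | 0.4764 | 0.2282 | 0.1347 | 0.0888 |
| $a_k(4)$ | 0.013848 | 0.002282 | 0.000590 | 0.000193 |

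We evaluate integrals by the trapezoidal rule, whose error is given exactly by Poisson summation. To bound the error we use $|K_3(z)|\le K_3(\operatorname{Re}z)$, which implies
$$|a_k(\zeta)|\le(\zeta_*/|\zeta|)^{3/2}a_k(\zeta_*),\qquad\zeta_*=(|\zeta|+\operatorname{Re}\zeta)/2.\tag{9}$$

The functions $\Sigma$ and $\Sigma^*$ are the Laplace transforms of $A$ and $(s^2A'-2sA)/\pi^2$. At $v=5/2$, their trapezoidal sums with step 1 are
$$\begin{aligned}0.004+0.223+0.335+0.254+0.162+0.253&\approx1.230,\\0.004+0.245+0.534+0.658+0.665+2.731&\approx4.838.\end{aligned}$$
The last terms collect the nodes $s\ge6$, summed using (2).

The errors are sums over $\zeta=5/2+2\pi il$, $l\ne0$. By (6) and (9), they are at most $0.64\Sigma(4)$ and $0.64\Sigma^*(4)$. Also, for $k\ge5$,
$$a_k(4)\le0.44e^{-2.63\sqrt k}a_k(5/2)\le0.00123\,a_k(5/2).\tag{10}$$
Solving these linear inequalities gives
$$0.28\le\sum_{k\ge5}a_k(5/2)\le0.32,\qquad\Sigma^*(5/2)\le4.86,\qquad\Sigma(4)\le0.0174.\tag{11}$$

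For $R$ we use step $\pi/10$ and put $b_n=B''(\pi n/10)$. By analytic continuation, $W(\zeta)=\sum(-1)^{k-1}a_k(\zeta)$ whenever $\operatorname{Re}\zeta>0$ and $\zeta_*>2$. In that region, $|R(\zeta)|\le\sqrt2\,\zeta_*^2\Sigma(\zeta_*)/240$.

The error terms now have $\zeta=u+20il$, so $\zeta_*\ge10|l|+u/2$. Since (6) gives $v^2\Sigma(v)\le2.4\cdot10^{-4}(10/v)^9$ for $v\ge10$,
$$\Big|R(u)-\frac\pi{2400}\sum_{n\ge1}b_ne^{-\pi nu/10}\Big|\le3\cdot10^{-6}\sum_{l\ge1}(l+u/20)^{-9}.\tag{12}$$
From (2) and (3), $0<b_1<10^{-7}$, and the next values are as follows. The last row is used in Lemma 3.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| $b_n$ | 0.044 | 3.89 | 31.4 | 95.7 | 171.2 | 213.4 | 201.5 | 149.0 | 84.5 | 29.7 |
| $h_p(n/10)\ge$ | −63 | −5.05 | −0.756 | 0.426 | 0.656 | 0.600 | 0.478 | 0.350 | 0.250 | 0.179 |

To the nearest integer, $b_{12},\dots,b_{19}$ are $-7,-26,-32,-32,-28,-23,-18,-14$. For $s\ge2\pi$, taking absolute values in the twice differentiated series (2) gives a decreasing majorant below 28. Thus $|b_n|\le33$ for all $n\ge12$.

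**Lemma 3** *$F_c(0)\ge1+0.49p$.*

*Proof* Put $x=\pi u/2$ and
$$\chi(u)=S(cu)S((1-c)u)=\frac{\cos(x-2cx)-\cos x}{2px^2}.\tag{13}$$
Taylor's formula gives $|\chi-S|\le2c^2/p\le8p$. Since $F_0(0)=1$,
$$\frac{F_c(0)-1}p=\frac{\pi^4}6\int_0^\infty u^3S(u)\,\frac{\chi(u)-S(u)}p\,R(u)\,du.$$
As $|S|\le1/x$, inserting (12) causes an error of at most 0.013. If $R(u)$ is replaced by $e^{-\pi tu}$, the right side becomes
$$h_p(t)=\frac{t^2(5t^2+1)-p(3t^2+1)}{3t^2(t^2+1)^2\big((t^2-p)^2+t^2\big)}.$$

As a function of real $p$, this has a single local minimum, located beyond $t+t^2$. For $t\ge0.3$, its minimum on $[0,1/4]$ is therefore at an endpoint. For $t\le0.2$ we use $h_p\ge-t^{-4}/10$. This gives the last row of the table and $\sum_{n\le11}b_nh_p(n/10)\ge409$.

For $t\ge1.2$ we have $0\le h_p\le\frac53(t^2+1)^{-2}(t^2+\frac14)^{-1}$, so the remaining terms sum to at least $-18$. Finally, $391\pi/2400-0.013>0.49$. □

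### 5.4 The Range $v\ge5/2$

The quantity $-\partial_v\log a_k$ is the mean of $w$ under the weight defining $a_k$, and this mean increases with $k$. Hence $a_k(v)/a_k(5/2)$ decreases with $k$. By Lemma 1, it suffices to find bounds $e_k\ge L_k$, independent of $v$, that change sign once, from positive to negative, and satisfy $\sum a_k(5/2)L_k\ge0$.

For $\lambda\ge9$ and $0<\tau\le1/2$,
$$e^{-\lambda\tau/(1-\tau)}+e^{-\lambda(1-\tau)/\tau}\le e^{-\lambda\tau}\big(e^{-9\tau^2}+e^{-9/(4\tau)}\big)\le e^{-\lambda\tau}.$$
By (8), $e_k\ge T_k-\Omega_k$ with $\Omega_k=(1-e^{-\lambda_kc})/\lambda_k$. We may take $\eta_k=4$ by Lemma 2, and we may evaluate $\lambda_k$ at $v=5/2$.

Put $J(\theta)=2-2\cos\theta-\theta\sin\theta$, which is nonnegative on $[0,2\pi]$. For even $k$ we now have
$$T_k=\frac{\sin\theta}{\pi k}+\frac{2J(\theta)}{\pi^2k^2}.$$
It follows that $T_k\ge c-kc^2$ for every $k$. For $\theta\le2\pi$ use $\sin\theta\ge\theta-\theta^2/\pi$, and otherwise use $T_k\ge-c$.

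*The case $c\le1/8$.* The ratio $(c-\Omega_k)/c^2$ decreases in $c$ and increases in $k$. At $c=1/8$ it exceeds $3.30,\ 4.14,\ 4.64,\ 4.98$ for $k=1,\dots,4$, and $5.24$ for $k\ge5$. Let $L_k/c^2$ be these numbers minus $k$. By (11),
$$\sum a_k(5/2)L_k\ge(5.04-4.86)c^2>0.$$

*The case $c\ge1/8$.* We use the following values of $L_k$.

| $k$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $1/8\le c\le1/4$ | 0.048 | 0.052 | 0.016 | −0.001 | −0.11 |
| $1/4\le c\le1/2$ | 0.129 | 0.027 | −0.166 | −0.052 | −0.11 |

For $k=1$, and for $k=2,3$ in the first row, the function $\sin\theta/(\pi k)-\Omega_k$ is unimodal, so it suffices to check the endpoints. The other entries use $\Omega_k\le1/\lambda_k$ together with the following bounds:

- In the first row, $T_4\ge(1+\sin\theta-\cos\theta)/(4\pi^2)\ge1/(2\pi^2)$.
- In the second row, $T_2\ge1/\pi^2$ and $T_4=J(2\pi-\theta)/(8\pi^2)\ge0$.
- In the remaining entries, $T_k\ge-1/(\pi k)$.

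The first four terms of $\sum a_k(5/2)L_k$ sum to at least 0.0367 in the first row and 0.040 in the second. Both exceed $0.11\cdot0.32$. This proves (ii) for $v\ge5/2$.

### 5.5 The Range $2\le v\le5/2$

Put $y=2/v=1-\epsilon$, so that $0\le\epsilon\le0.2$. Poisson summation over $\sqrt{v/2}\,E_8$ gives
$$240F_c(v)=y^4-F_c(0)+\sum_{j\ge1}M_j-240\sum_{j\ge2}\sigma_3(j)F_c(jv),\tag{14}$$
where $M_j=240\sigma_3(j)y^4\hat F_c(2jy)$. We bound the two sums in turn.

**Lemma 4** *$-240\sum_{j\ge2}\sigma_3(j)F_c(jv)\le y^7(0.69\epsilon+0.46p)$.*

*Proof* We apply Lemma 1 at an argument $v'\ge4$, where $\lambda_k\ge12$ and $Z_k\le3.17(v'+k)$. By (8),
$$|\omega_k(1)-\omega_k(1/(1-\tau))|\le Z_k\min(\tau,1/12).$$
The integral of this minimum over $[0,c]$ is at most $0.62p^2$. Moreover, $\int_0^c|\omega_k(1/\tau)|d\tau\le ce^{-6/c}\le0.001p^2$.

For odd $k$ we have $T_k\le c$. For even $k$, the inequality $|\sin(\pi kc/2)|\le\frac k2\sin\pi c\le2kp$ and (7) give $T_k\le c+8\pi^{-2}(Z_k-k\rho_k)p^2$. Since $\omega_k(1)=e^{i\pi v'}$,
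$$e_k\le c(1-\cos\pi v')+\kappa_kp^2v'/4,$$
where $\kappa_k=2(4+k)$ for odd $k$, $\kappa_2=20$, and $\kappa_k=4.6(4+k)$ otherwise. The first table, (10) and (11) give $\sum\kappa_ka_k(4)\le0.212$.

Now take $v'=jv$. We have $c\le2p$ and $1-\cos\pi jv\le2.28j(v-2)$. By (6),
$$\frac{jv}4\,a_k(jv)\le y^7\nu_ja_k(4),\qquad\nu_j=(2/j)^{3/4}e^{-2\pi(\sqrt{2j}-2)}.$$
Since $\sum_{j\ge2}\sigma_3(j)\nu_j\le10.6$, the expression in the lemma is at most
$$\frac2{\pi^2}\cdot10.6\,y^7\,(8\cdot2.28\cdot0.0174\,\epsilon+0.212p)\le y^7(0.69\epsilon+0.46p).\qquad\square$$

**Lemma 5** *$\sum_{j\ge1}M_j\le(0.95+0.66p)\sin\pi\epsilon$.*

*Proof* By (12), $R$ has the log-convex majorant
$$4\cdot10^{-6}+\frac\pi{2400}\sum_n|b_n|e^{-\pi nu/10}.$$
Its values at $u=1.6,\ 2,\ 3.2,\ 4$ are at most $0.0441,\ 0.0209,\ 0.00273,\ 0.00081$. Write $C=\cos\pi\epsilon$. Logarithmic interpolation, with $y\le e^{-\epsilon-\epsilon^2/2}$ and $C\le e^{-\pi^2\epsilon^2/2}$, gives
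$$\frac{240}\pi y^3R(2y)\le1.75,\qquad\frac{2160}\pi y^3C^2R(4y)\le0.69.$$

Write $\chi=\chi(2y)$. The double angle formula gives $S(4y)=-CS(2y)$ and $\chi(4y)=\chi(\pi^2y^2p\chi-C)$. Since $\pi^2y^2/C\ge7.8$,
$$M_1+M_2\le\big[1.75\chi+0.69\chi(1-7.8p\chi)_+\big]\sin\pi\epsilon.\tag{15}$$

By (13), $\chi(u)=\int_0^1S(u\sqrt{1-4p\tau})\,d\tau$. For $u\le2$ this is decreasing in $u$ and convex in $p$. Hence $0\le\chi\le0.234+1.36p$. The bracket in (15) increases with $\chi$ in this range, so it is at most
$$0.66p+\max\{0.41+1.72p,\ 0.571+2.364p-3.42p^2-9.95p^3\}\le0.66p+0.84.$$

For $j\ge3$ put $x=\pi jy$. Then
$$|\chi(2jy)|\le\min\Big\{\frac1{(1-c)x},\frac1{px^2}\Big\}\le\frac1{x-1}\le\frac{1.153}x.$$
Also $|S(2jy)|\le\sin(\pi\epsilon)/(\pi y)$. By (6) and (11), $R(u)\le u^2\Sigma(u)/240\le4.76u^{-6}$ for $u\ge4$. Therefore
$$\sum_{j\ge3}|M_j|\le2.09\,y^{-4}\sin(\pi\epsilon)\sum_{j\ge3}\sigma_3(j)j^{-7}\le0.11\sin\pi\epsilon.\qquad\square$$

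On $[0,0.2]$ we have
$$1-y^4\ge4\epsilon-6\epsilon^2+3.8\epsilon^3,\qquad y^7\le1-3.95\epsilon,\qquad\sin\pi\epsilon\le\pi\epsilon-5.06\epsilon^3.$$
Inserting these bounds and Lemmas 3–5 into (14) gives
$$-240F_c(v)\ge\epsilon\,(0.325-3.275\epsilon+8.6\epsilon^2)+p\,(0.03-0.257\epsilon+3.33\epsilon^3).$$
The quadratic has negative discriminant, and the cubic exceeds 0.002 for $\epsilon\ge0$. This completes the proof of (ii).

### 5.6 The Range $v\le2$

Differentiating the Hankel transform gives
$$F_c'(v)=-\pi^2v^{-2}\int_0^\infty\hat F_c(u)\,J_4(2\pi\sqrt{uv})\,u^2du.$$
The Bessel function satisfies $|J_4|\le2^{-1/2}$, and $|\hat F_c(u)|\le2R(u)/(\pi u)$. From (12) and the values of $b_n$, we get $\int_0^\infty uR(u)\,du\le0.33$. Thus $|F_c'(v)|\le1.5v^{-2}\le4v^{-3}$ for $v\le2$. Integrating from $v$ to 2 and using $F_c(2)\le0$ proves (iii). Theorem 1 is proved. □

## 6 Numerical Checks

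The numerical input to the proof is a finite list of values of explicit, rapidly convergent series. They were obtained by direct summation, without interval arithmetic. The parameters $c$ and $v$ are handled analytically, and no grid search is involved.

The values can be checked against each other in three ways, none of which is needed for the proof:

- The rule (12) returns 1.00 for $R(0)$, whose exact value is 1.
- The same rule returns 1.000 for $F_0(0)$, whose exact value is 1.
- At $c=1/2$ and $v=5/2$, Lemma 1 and formula (14) both give $240F_c(v)\approx-0.165$.

## 7 Conclusion

In dimension eight, no mixture of scales gives asymptotically larger nearest neighbor moments of order below eight than the densest packing. This determines the worst-case bias of the estimator of [8] exactly, and it extends Fejes Tóth's theorem on Minkowski arrangements from the plane to $\mathbb R^8$.

The construction (4) can also be attempted for the Leech lattice, but we have not proved the corresponding sign conditions. We do not know whether there is a dimension in which unequal radii give a denser Minkowski arrangement than equal ones.

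## References

1. Böröczky K, Szabó L (2004) Minkowski arrangements of spheres. Monatsh Math 141(1):11–19
2. Cohn H, Elkies N (2003) New upper bounds on sphere packings I. Ann Math 157(2):689–714
3. de Laat D, de Oliveira Filho FM, Vallentin F (2014) Upper bounds for packings of spheres of several radii. Forum Math Sigma 2:e23
4. Fejes Tóth L (1965) Minkowskian distribution of discs. Proc Am Math Soc 16:999–1004
5. Hardin DP, Saff EB, Vlasiuk O (2022) Asymptotics of k-nearest neighbor Riesz energies. arXiv:2201.00474
6. Kadlicskó M, Lángi Z (2023) On generalized Minkowski arrangements. Ars Math Contemp 23:#P1.09
7. Lee S (2024) Algebraic proof of modular form inequalities for optimal sphere packings. arXiv:2406.14659
8. Liitiäinen E, Corona F, Lendasse A (2008) On nonparametric residual variance estimation. Neural Process Lett 28:155–167
9. Liitiäinen E, Corona F, Lendasse A (2010) Residual variance estimation using a nearest neighbor statistic. J Multivar Anal 101(4):811–823
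10. Liitiäinen E, Lendasse A, Corona F (2008) Bounds on the mean power-weighted nearest neighbour distance. Proc R Soc A 464:2293–2301
11. Rademacher H (1938) The Fourier coefficients of the modular invariant J(τ). Am J Math 60:501–512
12. Rademacher H, Zuckerman HS (1938) On the Fourier coefficients of certain modular forms of positive dimension. Ann Math 39:433–462
13. Viazovska MS (2017) The sphere packing problem in dimension 8. Ann Math 185(3):991–1015
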